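# The Sharp Factor by Which Critical Scenarios Overestimate the Suboptimality of Linear Decision Rules

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Hadjiyiannis, Goulart and Kuhn estimate the suboptimality of linear decision rules (LDRs) in two-stage robust linear programs with right hand side uncertainty by solving the problem on a critical set of scenarios, read off from the multipliers of the LDR problem. We complete this set with a minimum-slack scenario for each constraint whose multiplier vanishes. For every convex uncertainty set of dimension at least two, we then characterize the ratio of estimated to true gap, in the worst case over instances and multipliers. The ratio is exactly 2 on ellipsoids and is never smaller. Among smooth sets of dimension at least three, only ellipsoids attain 2. The ratio is finite if and only if the Hilbert metric of the set is Gromov hyperbolic, and we compute its high-dimensional limit on $\ell_p$-balls. Finally, on Euclidean balls with $m$ constraints, no rule that selects $m^{1+o(1)}$ scenarios from the LDR solution, without reading the recourse matrix, guarantees a constant below 2.**

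## I. Introduction

In two-stage robust optimization, some decisions are taken after the uncertain parameters have been observed. Optimizing over all such decision rules is intractable in general, and the standard remedy is to admit only LDRs [2]. One then needs to know the *gap* between the cost of the best LDR and the true optimal value.

*A priori* results address whole classes of problems. Under sign conditions on the data, they bound the ratio of the two optimal values in terms of the number of constraints or the shape of the uncertainty set [3], [4], [5]. Leclère [6] recently characterized when the gap vanishes for every right hand side. Such results say little about the gap of a given instance, which may be tiny even when the worst case is large.

*A posteriori* methods compute a lower bound for the instance at hand, for example from dual LDRs [7]. Hadjiyiannis, Goulart and Kuhn [1] extract at most $m+1$ scenarios from the multipliers of the LDR problem, where $m$ is the number of constraints, and solve the adaptive problem on this *critical set*. They prove that the estimate is exact when these scenarios are linearly independent, and they report good numerical performance on balls, boxes and diamonds. Bertsimas and de Ruiter [8] strengthen the bound with scenarios from a dualized problem. Binding and minimum-slack scenarios also drive the partitioning schemes of [9], [10], and a recent a posteriori test for optimality appears in [11]. To our knowledge, no earlier result bounds the gap estimated from the critical set by a multiple of the true gap.

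In this paper we find the best such multiple. We first give every constraint a scenario, including those with zero multipliers. The worst-case ratio of estimated to true gap is then a geometric constant of the uncertainty set, with no sign conditions on the data. On ellipsoids the constant is 2 in every dimension, and the proof yields an efficiently computable decision rule that closes at least half of the gap.

Our lower bounds show how little this can be improved. No uncertainty set of dimension at least two has a constant below 2. The constant is finite only for sets with a hyperbolic Hilbert geometry, which excludes boxes and diamonds. On balls, a near-linear number of further scenarios derived from the LDR solution cannot beat 2 either.

Several ingredients are borrowed. On a ball, our geometric inequality is a form of the clustering fact that some data point is a 2-approximate centroid [12]. Mixing the solutions of dominating scenarios is an idea used in [3], [13]. The constant for $\ell_p$-balls is expressed through the symmetry coefficient of a Bregman distance [14], [15]. We also rely on Benoist's description of hyperbolic convex sets [16] and on the Pick–Berwald theorem [18].

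Section II defines the estimate and its worst-case factor. Section III identifies the factor with the geometric constant, and Section IV evaluates it. Section V treats larger scenario sets. Two geometric proofs are deferred to the Appendix.

*Notation:* A star denotes the optimal value of a problem, $A^{(i)}$ is the $i$-th row of $A$, and $e_0$ is the first coordinate vector of $\mathbb R^{k+1}$. The norm $\|\cdot\|$ is Euclidean.

## II. Problem Statement

Following [1], we consider
$$
\inf\ c^\top x+\sup_{\xi\in\Xi}d^\top y(\xi)\quad\text{s.t.}\quad Ax+By(\xi)\le C\xi\quad\forall\xi\in\Xi \tag{$\mathscr P$}
$$
with $m$ constraints and a continuous decision rule $y$. The set $\Xi=\{\xi\in\mathscr K:e_0^\top\xi=1\}$ is nonempty and bounded, where $\mathscr K\subseteq\mathbb R^{k+1}$ is a proper cone. **Throughout, $k\ge2$.** We regard $\Xi$ as a convex body in the hyperplane $e_0^\top\xi=1$, identified with $\mathbb R^k$. Affine functions on this hyperplane are identified with linear functions of $\xi$.

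The restriction $y(\xi)=Y\xi$ gives the LDR problem $\mathscr U$. Replacing $\Xi$ in $\mathscr P$ by a nonempty finite subset $Z$ gives a linear program $\mathscr P(Z)$. The true and the estimated gap are
$$
G=\mathscr U^*-\mathscr P^*,\qquad G(Z)=\mathscr U^*-\mathscr P^*(Z)\ \ge\ G .
$$

As in [1], we assume that $\mathscr U$ has a KKT point. This consists of an optimal solution $(\bar x,\bar Y)$, with nonnegative *slack functions*
$$
s_0(\xi)=\mathscr U^*-c^\top\bar x-d^\top\bar Y\xi,\qquad s_i(\xi)=C^{(i)}\xi-A^{(i)}\bar x-B^{(i)}\bar Y\xi ,
$$
and multipliers $\Lambda_0,\dots,\Lambda_m\in\mathscr K$ such that $e_0^\top\Lambda_0=1$ and
$$
c^\top+\sum_{i=1}^m(e_0^\top\Lambda_i)A^{(i)}=0,\qquad \Lambda_0d^\top+\sum_{i=1}^m\Lambda_iB^{(i)}=0,\qquad s_i(\Lambda_i)=0\quad(0\le i\le m). \tag{1}
$$
These conditions certify optimality, and the multipliers of any KKT point are complementary to every optimal LDR. The numbers $e_0^\top\Lambda_i$ form a dual feasible solution of every single-scenario problem, so all gaps are finite.

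*The completed critical set*

If $\Lambda_i\neq0$, put $\xi^i=\Lambda_i/e_0^\top\Lambda_i$. These points form the critical set of [1]. If $\Lambda_i=0$, let $\xi^i$ be any minimizer of $s_i$ over $\Xi$. We call $\Delta=\{\xi^0,\dots,\xi^m\}$ the *completed critical set*. It still has at most $m+1$ elements, and each $\xi^i$ minimizes $s_i$.

*Definition 2.1:* The *estimation factor* $\gamma(\Xi)$ is the least $\gamma\ge1$ such that $G(\Delta)\le\gamma G$ for all instances on $\Xi$, all KKT points and all completions. It is $\infty$ if no such number exists.

A *contact pair* $(g,u)$ consists of an affine function $g\ge0$ on $\Xi$ and a point $u\in\Xi$ with $g(u)=0$.

*Definition 2.2:* The constant $\kappa(\Xi)\in[1,\infty]$ is the least $\kappa\ge 1$ such that every finite family of contact pairs $(g_i,u_i)$ satisfies
$$
\min_i f(u_i)\le\kappa\min_{\xi\in\Xi}f(\xi),\qquad\text{where } f=\sum_ig_i .
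$$

This constant is affinely invariant. If $S$ is a planar section through the interior of $\Xi$, then every contact pair of $S$ extends to one of $\Xi$ by the Hahn–Banach theorem. In particular, $\kappa(\Xi)\ge\kappa(S)$.

## III. The Estimation Factor

*Theorem 3.1:* For every $\Xi$ we have $\gamma(\Xi)=\kappa(\Xi)$. If $\Xi$ is strictly convex, this value is approached by instances without first-stage decisions whose multipliers are unique and all nonzero. If $\Xi$ is not strictly convex, both constants are infinite.

We prove the upper bound by turning the solution of the scenario problem into a better decision rule.

*Proposition 3.2:* Suppose that a finite set $Z\subset\Xi$ and a number $\beta\ge1$ satisfy
$$
\min_{z\in Z}\sum_{i=0}^mw_is_i(z)\le\beta\min_{\xi\in\Xi}\sum_{i=0}^mw_is_i(\xi)\qquad\forall w\ge0. \tag{2}
$$
Then $\mathscr P$ has a feasible solution of cost at most $\mathscr U^*-G(Z)/\beta$. Hence $G(Z)\le\beta G$.

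*Proof:* Fix $\xi\in\Xi$. By (2) and the minimax theorem, there is a probability vector $\theta(\xi)$ on $Z$ with
$$
\sum_z\theta_z(\xi)\,s_i(z)\le\beta s_i(\xi),\qquad i=0,\dots,m. \tag{3}
$$
Take the one of least Euclidean norm. It solves a strictly convex quadratic program whose right hand side is affine in $\xi$, so it is continuous in $\xi$ [19]. Let $(x',(y'_z)_{z\in Z})$ solve $\mathscr P(Z)$, and define
$$
x=\bar x+\frac{x'-\bar x}{\beta},\qquad y(\xi)=\bar Y\xi+\frac1\beta\sum_z\theta_z(\xi)\,(y'_z-\bar Yz). \tag{4}
$$
For each $z\in Z$ and $i=1,\dots,m$,
$$
A^{(i)}(x'-\bar x)+B^{(i)}(y'_z-\bar Yz)\le s_i(z),\qquad c^\top(x'-\bar x)+d^\top(y'_z-\bar Yz)\le s_0(z)-G(Z).
$$
Average these inequalities with the weights $\theta_z(\xi)$ and apply (3). The correction in (4) uses at most the slack $s_i(\xi)$ of constraint $i$, and it changes the cost by at most $s_0(\xi)-G(Z)/\beta$. This proves both feasibility and the cost bound. ■

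Since $G(Z)\ge G$, the rule (4) closes at least a fraction $1/\beta$ of the true gap. Evaluating it takes one convex quadratic program.

*Instances with prescribed critical scenarios*

All our lower bounds use one construction. Take contact pairs $(g_i,u_i)$, $i=1,\dots,m$, and disjoint nonempty index sets $I$ and $J$. We call the indices in $J$ *anchors*, and we require their points to span $V=\operatorname{span}\{u_1,\dots,u_m\}$. Put
$$
f=\frac1{|I|}\sum_{i\in I}g_i,\qquad N=\Big\{\eta\in\mathbb R^m:\ \sum_{i=1}^m\eta_iu_i=0,\ \ \sum_{i\in I}\eta_i=0\Big\}.
$$
Let $\sigma_i=M>0$ for $i\in J$ and $\sigma_i=1$ otherwise, and consider
$$
\inf\ \sup_{\xi\in\Xi}\tau(\xi)\quad\text{s.t.}\quad \eta(\xi)\in N,\quad \eta_i(\xi)-\tau(\xi)\le\sigma_ig_i(\xi)\quad\forall i,\ \forall\xi\in\Xi. \tag{5}
$$
Writing $\eta$ in a basis of $N$ makes (5) an instance of $\mathscr P$ with $m$ constraints and no first-stage decision. Let $Q(\xi)$ be the least feasible $\tau$ in scenario $\xi$. Then $Q$ is convex and $\mathscr P^*(Z)=\max_ZQ$.

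*Lemma 3.3:* Problem (5) has the following properties.

i) The rule $\bar Y=0$ and the multipliers $\Lambda_i=u_i/m$, $\Lambda_0=\sum_iu_i/m$ form a KKT point. Moreover, $\mathscr U^*=0$ and $G\le\min_\Xi f$.

ii) Let $X\subseteq\Xi$ be compact, and suppose that $\{u_j:j\in J,\ g_j(\xi)>0\}$ spans $V$ for each $\xi\in X$. Then $Q=-f$ on $X$ for all large $M$. If $X$ contains every $u_i$, the KKT point in i) gives $G(\Delta)=\min_{1\le i\le m}f(u_i)$.

iii) Suppose that $\Xi$ is strictly convex, no $g_i$ is zero, and the points $u_i$, $i\in I$, are not all equal. Suppose also that there are $k+2$ anchors, any $k+1$ of whose points are linearly independent. Then ii) applies with $X=\Xi$, and the multipliers are unique.

*Proof:* i) The zero rule is feasible, with slacks $s_0=0$ and $s_i=\sigma_ig_i$. For (5), the stationarity conditions in (1) read
$$
\Lambda_0=\sum_{i=1}^m\Lambda_i,\qquad \sum_{i=1}^m\eta_i\Lambda_i=0\quad\forall\eta\in N. \tag{6}
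$$
The stated multipliers satisfy (6) and complementarity. Averaging the constraints in $I$ gives $Q\ge-f$, so $\mathscr P^*\ge-\min_\Xi f$.

ii) Fix $\hat\xi\in X$. Choose $J'\subseteq J$ that indexes a basis of $V$ and has $g_j(\hat\xi)>0$ for all $j\in J'$. For $\xi$ near $\hat\xi$, set
$$
\tau=-f(\xi),\qquad \eta_i=g_i(\xi)-f(\xi)\quad(i\notin J),\qquad \eta_j=-f(\xi)\quad(j\in J\setminus J').
$$
Determine the remaining $\eta_j$ from $\sum_i\eta_iu_i=0$. Then $\eta\in N$, and all constraints outside $J'$ hold. Those in $J'$ hold for large $M$, because $\eta$ and $\tau$ are bounded while $g_j$ stays away from zero. By compactness, one $M$ serves all of $X$. Finally, $\Delta$ consists of the $u_i$ and their barycenter, and the barycenter does not affect the maximum of the convex function $Q$.

iii) Each $g_i$ vanishes on $\Xi$ only at $u_i$. Thus at most one anchor function vanishes at any point, and ii) applies.

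For any KKT multipliers, complementarity with the zero rule forces $\Lambda_i=w_iu_i$. By (6), each coordinate of the sequence $(w_iu_i)_i$ lies in $N^\perp$. Hence there are a matrix $T$ and a vector $b$ with
$$
w_iu_i=Tu_i\quad(i\notin I),\qquad w_iu_i=Tu_i+b\quad(i\in I).
$$
The anchor points are $k+2$ eigenvectors of $T$ in general position, so $T$ is a multiple $w$ of the identity. Then $(w_i-w)u_i=b$ for all $i\in I$. Two of these points are not proportional, so $b=0$. Thus all $w_i$ equal $w$, and $e_0^\top\Lambda_0=1$ gives $w=1/m$. ■

*Proof of Theorem 3.1:* Each $(s_i-s_i(\xi^i),\xi^i)$ is a contact pair, and $s_i(\xi^i)\ge0$. If $\kappa(\Xi)$ is finite, then (2) therefore holds with $Z=\Delta$ and $\beta=\kappa(\Xi)$. This gives $\gamma\le\kappa$. For the converse we distinguish two cases.

*a) $\Xi$ is strictly convex.* Take $\beta\ge1$ and a family of contact pairs, indexed by $I$, whose sum $f$ satisfies $\min_{i\in I}f(u_i)>\beta\min_\Xi f$. We may discard pairs with $g_i=0$. The remaining points are not all equal, and $f$ is not constant.

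Since $f$ has a unique maximizer, the part of $\partial\Xi$ where $f>\min_{i\in I}f(u_i)$ is nonempty and relatively open. A hyperplane meets $\partial\Xi$ in a nowhere dense set, so we can choose $k+2$ anchors in general position in this part, with nonzero contact functions. Lemma 3.3 gives an instance with $G(\Delta)>\beta G$ whose multipliers are unique and nonzero. Hence $\gamma\ge\kappa$.

*b) $\partial\Xi$ contains a segment.* Let $S$ be a planar section through this segment and an interior point $o$. We choose contact pairs in $S$, extend them to $\Xi$, and apply Lemma 3.3 i) and ii) with $X=\{u_1,\dots,u_m\}$.

Suppose first that $S$ is a polygon. As anchors, take two points in the relative interior of each edge, with the contact function of that edge. For $I$, take one such pair from each of two adjacent edges. At any point of $X$, the anchors on the other edges span $V$. The function $f$ is positive on $X$ and vanishes at the vertex shared by the two edges. Thus $G=0<G(\Delta)$.

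Otherwise $S$ has an edge $E=[v,v']$, with contact function $g_E$, and infinitely many exposed points. As anchors, take four exposed points outside $E$ with exposing functions. The spanning condition then holds throughout $S$.

Let $w\in\partial S\setminus E$ tend to $v'$, and let $g_w$ be a nonzero contact function of $S$ at $w$. The ray from $o$ through $w$ meets the line of $E$ at a point $w'$ with $g_w(w')<0$. Hence $w'$ lies beyond $v'$, and $v'=(1-\lambda)w'+\lambda v$ with $\lambda\to0$. It follows that $0\le g_w(v')<\lambda g_w(v)$.

For $I$, take the pairs $(g_E/g_E(w),v)$ and $(g_w/g_w(v),w)$. The sum of their functions equals $1$ at $v$ and at $w$, eventually exceeds $1$ at all anchors, and is less than $\lambda$ at $v'$. Thus $G(\Delta)>G/\lambda$, and $\gamma=\infty$. ■

*Remark 1:* The completion is necessary. Take an instance from case a) and add the constraint $-\tau\le g(\xi)+\varepsilon$. Here $g$ is a large multiple of a nonzero contact function at a boundary point outside $\Delta$. The new constraint has positive slack under the zero rule, so its multiplier is always zero. The uncompleted critical set and its estimate do not change, while now $G\le\varepsilon$. Without completion, the factor is therefore infinite even on a disc.

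*Remark 2:* In case b) the multipliers need not be unique, and our examples use one particular choice. We make no claim about procedures that search among all optimal multipliers.

## IV. Dependence on the Uncertainty Set

Fix a norm on $\mathbb R^k$. Call a contact pair *unit* if the gradient of its function has dual norm one. Let $\rho(\Xi)$ be the least constant such that
$$
g(u')\le\rho\,g'(u)\qquad\text{for all unit pairs }(g,u),\ (g',u').
$$

*Lemma 4.1:* $\kappa(\Xi)\le1+\rho(\Xi)$.

*Proof:* Discard zero functions and write $f=\sum_iw_ig_i$, where the pairs $(g_i,u_i)$ are unit. After scaling, $\sum_iw_i=1$. Let $v\in\partial\Xi$ minimize $f$. Then $f=f(v)+wg$ for a unit pair $(g,v)$, and $0\le w\le1$ by the triangle inequality. Hence
$$
\sum_iw_if(u_i)\le f(v)+\sum_iw_ig(u_i)\le f(v)+\rho\sum_iw_ig_i(v)=(1+\rho)f(v).\qquad■
$$

On the Euclidean unit ball, $g(u')=1-u^\top u'=g'(u)$, so $\rho=1$. Consequently, **$G\le G(\Delta)\le2G$ on every ellipsoid**. In particular, the completed critical set always detects when LDRs are optimal there.

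We now ask which other sets admit a finite factor. The *Hilbert distance* between two interior points of $\Xi$ is half the logarithm of their cross-ratio with the endpoints of their chord. This metric is *Gromov hyperbolic* if there is a constant $r$ such that each side of every geodesic triangle lies within distance $r$ of the other two.

*Theorem 4.2 (Finite factors):* The following are equivalent.

i) $\gamma(\Xi)<\infty$.

ii) $\Xi$ is strictly convex and $\rho(\Xi)<\infty$.

iii) The Hilbert metric on the interior of $\Xi$ is Gromov hyperbolic.

These conditions imply that $\partial\Xi$ is of class $C^1$.

*Proof:* See Appendix. ■

Every convex body with real-analytic boundary satisfies iii) [16]. Any corner or flat piece violates it. Among the sets with a finite factor, none does better than an ellipsoid.

*Theorem 4.3 (Optimality of ellipsoids):* For every $\Xi$ we have $\gamma(\Xi)\ge2$, with equality for ellipsoids. If $k\ge3$ and $\partial\Xi$ is of class $C^\infty$, then equality holds only for ellipsoids.

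*Proof:* See Appendix. ■

*Norm balls*

Let $1<p<\infty$, $1/p+1/q=1$ and $\phi(a)=|a|^p/p$. Put $D_\phi(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)$ and
$$
\kappa_p=1+\sup_{a\ne b}\frac{D_\phi(a,b)}{D_\phi(b,a)}=\sup_{a\ne b}\frac{(a-b)(\phi'(a)-\phi'(b))}{D_\phi(b,a)}. \tag{7}
$$

*Theorem 4.4:* The estimation factor of the $k$-dimensional $\ell_p$-ball is at most $\kappa_p$ and tends to $\kappa_p$ as $k\to\infty$. Moreover,
$$
\max(p,q)\le\kappa_p\le2\max(p,q),\qquad \kappa_4=\kappa_{4/3}=3+\sqrt3 .
$$

*Proof:* Use the $\ell_p$-norm. The unit contact function at a boundary point $u$ is $g_u(v)=1-\sum_l\phi'(u_l)v_l$. For $\|v\|_p=1$ it equals $\sum_lD_\phi(v_l,u_l)$. Thus $\rho\le\kappa_p-1$, and Lemma 4.1 gives the upper bound.

For the lower bound, fix $a\ne1$. Let $u^i$ be the all-ones vector with its $i$-th entry replaced by $a$, divided by $\nu=(k-1+|a|^p)^{1/p}$. Let $f=\sum_{i=1}^kg_{u^i}$ and $v=k^{-1/p}(1,\dots,1)$. As $k\to\infty$,
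$$
f(u^j)=\frac{k-1}{\nu^p}\big(D_\phi(a,1)+D_\phi(1,a)\big)\to D_\phi(a,1)+D_\phi(1,a),
$$
$$
f(v)=k\Big(1-\frac{k-1+\phi'(a)}{k^{1/p}\nu^{p-1}}\Big)\to\frac1p+\frac{|a|^p}q-\phi'(a)=D_\phi(1,a).
$$
By homogeneity and continuity, the supremum in (7) may be restricted to $b=1$. This proves the limit.

Setting $a=0$ or $b=0$ in (7) gives $\kappa_p\ge\max(p,q)$. The substitution $(a,b)\mapsto(\phi'(b),\phi'(a))$ shows that $\kappa_p=\kappa_q$, so we may assume $p\ge2$.

If $ab\le0$, the last numerator in (7) is at most $2(|a|^p+|b|^p)$ by Young's inequality, and the denominator is at least $(|a|^p+|b|^p)/p$. If $ab>0$, convexity and homogeneity of $\phi'$ on $\mathbb R_+$ give
$$
|\phi'(a+t(b-a))-\phi'(a)|\ge t^{p-1}|\phi'(b)-\phi'(a)|,\qquad 0\le t\le1 .
$$
Integrating over $t$ bounds the quotient by $p$. Finally, for $p=4$ the quotient is $4(a^2+ab+b^2)/(3a^2+2ab+b^2)$, whose maximum is $3+\sqrt3$. ■

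## V. Larger Scenario Sets

One might hope to beat the factor 2 by extracting more scenarios from the LDR solution. Call a selection rule *LDR-based* if its output $Z\subset\Xi$ is a function of $\Xi$, $A$, $C$, $c$, $d$, a KKT point of $\mathscr U$ and its slack functions. The rule may use unlimited computation, but it does not otherwise read $B$. The completed critical set is produced by such a rule.

*Theorem 5.1:* For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. For infinitely many $m$, there is a finite family of instances with $m$ constraints on a Euclidean ball of dimension at most $m$, each with a unique KKT point. Every LDR-based rule that returns at most $m^{1+\delta}$ scenarios has
$$
G(Z)>(2-\varepsilon)\,G
$$
on all but a fraction $o(1)$ of this family, as $m\to\infty$.

*Proof:* Choose an integer $L\ge2$ with $2e^4L^{-\varepsilon/2}\le1/2$, and put $\delta=1/(2L)$. Let $t=nL$, where $n\to\infty$, and let $k=1+t+2^t$.

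*a) The instances.* For $a\in\{\pm1\}^t$ and a small $\alpha>0$, define the unit vector
$$
\zeta_a=\big(\sqrt{1-t\alpha^2-\alpha^4},\ \alpha a,\ \alpha^2e_a\big)\in\mathbb R^k ,
$$
where the $e_a$ are the coordinate vectors of $\mathbb R^{2^t}$. Add $k+2$ generic unit vectors as anchors, so that $m=2^t+k+2\le2^{t+2}$. To each of these vectors $\zeta_i$ we attach the contact pair $u_i=(1,\zeta_i)$, $g_i(1,\zeta)=1-\zeta_i^\top\zeta$.

The points $u_a$ are linearly independent. The matrices $uu^\top$ with $u\in\partial\Xi$ span a space of dimension $k(k+3)/2\ge m$. For generic anchors, the $m$ matrices $u_iu_i^\top$ are therefore linearly independent, and the anchors are in general position.

Split the $t$ coordinates into $n$ blocks of length $L$. Let $\mathscr M$ be the set of all $\mu\in\{0,\pm1\}^t$ with exactly one zero in each block, so that $|\mathscr M|=2^t(L/2)^n$. Let $I_\mu$ consist of the sign vectors that agree with $\mu$ on its support, and let $f_\mu$ be the average of their contact functions. Our family is (5) with $I=I_\mu$, $\mu\in\mathscr M$, and one common large $M$. By Lemma 3.3, the multipliers are unique and independent of $\mu$, and $Q=-f_\mu$ on $\Xi$.

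The optimal LDR is unique too. Indeed, an optimal $\tau$ is nonpositive and vanishes at the interior point $\Lambda_0$, so $\tau=0$. The slack of constraint $i$ is nonnegative and vanishes at $u_i$, so $\eta_i=\lambda_ig_i$ for some scalar $\lambda_i$. The equation $\sum_i\eta_iu_i=0$ now gives $\sum_i\lambda_iu_iu_i^\top=0$, and hence $\eta=0$.

The instances thus differ only in $B$, and an LDR-based rule returns the same set $Z$ for all of them.

*b) Accurate scenarios are close to $\mu$.* The average of the $\zeta_a$, $a\in I_\mu$, has squared norm at least $1-n\alpha^2-\alpha^4$. As $\alpha\to0$, we therefore have
$$
G\le\min_\Xi f_\mu\le(1+O(\alpha^2))\,n\alpha^2/2 .
$$
Consider a scenario $(1,\zeta)\in\Xi$, and write the middle $t$ coordinates of $\zeta$ as $\alpha z$. Since $1-\zeta_a^\top\zeta\ge\|\zeta_a-\zeta\|^2/2$,
$$
f_\mu(1,\zeta)\ge\alpha^2\big(n+\|z-\mu\|^2\big)/2 .
$$
Say that the scenario *covers* $\mu$ if $\|z-\mu\|^2\le(1-\varepsilon/2)n$. Fix $\alpha$ sufficiently small. Then $G(Z)>(2-\varepsilon)G$ whenever no scenario in $Z$ covers $\mu$.

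*c) Counting.* By Poisson summation, the function $r\mapsto\sum_{j\in\mathbb Z}L^{-(r-j)^2}$ has positive Fourier coefficients. It is therefore largest at $r=0$, where it is at most $1+2/(L-1)$. Hence the number of vectors covered by one scenario is at most
$$
L^{(1-\varepsilon/2)n}\sum_{\mu\in\mathbb Z^t}L^{-\|z-\mu\|^2}\le L^{(1-\varepsilon/2)n}\Big(1+\frac2{L-1}\Big)^{t}\le\big(e^4L^{1-\varepsilon/2}\big)^n .
$$
By the choice of $L$, this is at most a fraction $2^{-t-n}$ of $\mathscr M$. A set of $m^{1+\delta}\le16\cdot2^{t+n/2}$ scenarios covers at most a fraction $16\cdot2^{-n/2}$, which tends to zero. ■

*Remark 3:* Theorem 5.1 concerns the number of scenarios and is not a computational hardness result. In fact, $O(m^2)$ scenarios achieve the factor $3/2$ on the unit ball. Let $\zeta_i$ be the minimizers of the nonconstant slacks, and add to $\Delta$ all normalized nonzero sums $\zeta_i+\zeta_j$.

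Up to scaling and a nonnegative constant, a nonconstant weighted sum of slacks is $1-\bar\zeta^\top\zeta$, where $\bar\zeta$ is a weighted mean of the $\zeta_i$. Its minimum is $1-r$, where $r=\|\bar\zeta\|$. Let $v$ be the average of two independent draws with these weights. Then $\mathbb E[\bar\zeta^\top v]=r^2$ and $\mathbb E\|v\|\le\mathbb E(1+\|v\|^2)/2=(3+r^2)/4$. Some nonzero $v$ therefore satisfies
$$
\frac{\bar\zeta^\top v}{\|v\|}\ge\frac{4r^2}{3+r^2}\ge\frac{3r-1}2 ,
$$
where the last inequality is equivalent to $(1-r)^3\ge0$. Thus (2) holds with $\beta=3/2$.

## Appendix

We use the Euclidean norm and write $\kappa=\kappa(\Xi)=\gamma(\Xi)$. For a differentiable convex function $F$, put $D(y,x)=F(y)-F(x)-\nabla F(x)^\top(y-x)$.

**Proof of Theorem 4.2.** Benoist [16] proves that iii) holds if and only if $\partial\Xi$ is locally the graph of a $C^1$ convex function $F$ for which some constant $H$ satisfies
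$$
D(x+h,x)\le H\,D(x-h,x) \tag{8}
$$
whenever $x\pm h$ lie in the domain. Lemma 4.1 shows that ii) implies i). We prove that i) implies ii), and that ii) is equivalent to (8). Steps b) and c) are elementary comparisons of a kind familiar from the engulfing property of convex functions [17].

*a) i) implies ii).* By Theorem 3.1, $\Xi$ is strictly convex. Let $R$ be its diameter and $\omega$ its minimal width. Take unit pairs $(g,u)$ and $(g',u')$, and put $a=g(u')$ and $b=g'(u)$. We claim that
$$
a\le8\kappa^2(R/\omega)\,b .
$$
If $b=0$, then $u=u'$ and $a=0$. If $2\kappa b\ge\omega/2$, the claim follows from $a\le R$. So assume $0<2\kappa b<\omega/2$. Then $u\neq u'$ and $a>0$.

For $\lambda\ge0$, the function $g-\lambda g'$ is nonconstant. Its minimizer $w_\lambda$ is therefore unique and continuous in $\lambda$, and $g'(w_0)=b$. For $\lambda_0=2R/\omega$, comparison with the maximizer of $g'$ gives $g'(w_{\lambda_0})\ge\omega-R/\lambda_0=\omega/2$. Hence some $\lambda\le\lambda_0$ satisfies $g'(w)=2\kappa b$, where $w=w_\lambda$.

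Put $g''=g-\lambda g'-g(w)+\lambda g'(w)$. Then $(g'',w)$ is a contact pair, and $g''(u)\le2\kappa\lambda_0b$. Also $g''(u')\ge a$, because $g(w)-\lambda g'(w)\le g(u)-\lambda g'(u)\le0$. The function $f=g''/a+g'/(2\kappa b)$ is thus at least $1$ at both contact points $w$ and $u'$. Definition 2.2 gives
$$
1\le\kappa f(u)\le2\kappa^2\lambda_0\,b/a+1/2 ,
$$
which is the claim.

*b) ii) implies smoothness and (8).* Let $(g,u)$ and $(g',u)$ be unit pairs at the same point. For every unit pair $(g'',u'')$,
$$
g(u'')\le\rho\,g''(u)\le\rho^2g'(u'').
$$
So $\rho^2g'-g$ is again a contact function at $u$. Choosing $g'$ on an extreme ray of the cone of contact functions at $u$ forces $g=g'$. Each boundary point therefore has a unique supporting hyperplane, and $\partial\Xi$ is $C^1$.

Represent $\partial\Xi$ locally as the graph of a convex function $F$ with bounded gradient. Consider the unit contact function at the point above $x$. Its value at the point above $y$ is $D(y,x)$ times a factor that is bounded above and away from zero. Hence $D(x,y)\le\rho'D(y,x)$ for some constant $\rho'$.

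Put $z_r=x-h+rh$ and $\psi(r)=D(z_r,z_0)$. Then
$$
r\psi'(r)=D(z_r,z_0)+D(z_0,z_r)\le(1+\rho')\psi(r),
$$
so $\psi(2)\le2^{1+\rho'}\psi(1)$. Using convexity for the first inequality below, we obtain
$$
D(x+h,x)\le D(x+h,x-h)\le2^{1+\rho'}D(x,x-h)\le2^{1+\rho'}\rho'D(x-h,x).
$$

*c) Condition (8) implies ii).* At an endpoint of a maximal boundary segment, we would have $D(x-h,x)=0<D(x+h,x)$ for a small $h$ along the segment. So $\Xi$ is strictly convex.

Let $x$ and $y$ be close to the center of a chart. Let $\chi(r)$ be the derivative of $r\mapsto F(x+r(y-x)/3)$ on $[0,4]$, minus its value at $0$. The function $\chi$ is nondecreasing. Applying (8) at $r=2$ with step $2$ gives $\chi(3)-\chi(2)\le2H\chi(2)$. Therefore
$$
D(x,y)\le3\chi(3)\le3(1+2H)\chi(2)\le3(1+2H)\,D(y,x).
$$
A finite cover of $\partial\Xi$ now bounds $g(u')/g'(u)$ for nearby contact points. For the remaining pairs, $g'(u)$ is bounded away from zero by strict convexity and compactness. ■

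**Proof of Theorem 4.3.** Lemma 4.1 gives the upper bound for ellipsoids. For the other claims we may assume $\kappa<\infty$, so that $\Xi$ is strictly convex with $C^1$ boundary. Suppose that $\Xi$ lies locally above the graph of $F$. We write $u_x=(x,F(x))$ and use the contact functions
$$
g_x(X,h)=h-F(x)-\nabla F(x)^\top(X-x).
$$

*a) The bound $\kappa\ge2$.* Passing to a planar section, we may assume that $F$ is defined on $[-1,1]$. Choose $a>0$ so large that, for every $b\in[-1,1]$, all maximizers of $F(x)-ax^2/2+bx$ lie in $(-1,1)$.

Suppose that some $b$ has two maximizers $\bar x\pm r$. Then a parabola with second derivative $a$ lies above $F$ and is tangent to it at both points. The function $f=(g_{\bar x-r}+g_{\bar x+r})/2$ equals $ar^2$ at both contact points and is at most $ar^2/2$ at $u_{\bar x}$. Hence $\kappa\ge2$.

Otherwise the maximizer $x(b)$ is unique, continuous and nondecreasing in $b$. It satisfies $b=ax(b)-F'(x(b))$, so its range is a nondegenerate interval on which $ax-F'(x)$ increases. On this interval $F'$ is Lipschitz and strictly increasing. It therefore has a positive derivative $\lambda$ at some interior point.

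Move this point to the origin, with $F(0)=F'(0)=0$. As $r\to0$, the function $f=(g_{-r}+g_r)/2$ satisfies
$$
f(u_{\pm r})=(1+o(1))\lambda r^2,\qquad f(u_0)=(1+o(1))\lambda r^2/2 .
$$
Again $\kappa\ge2$.

*b) The case of equality.* Let $k\ge3$, let $\partial\Xi$ be $C^\infty$, and suppose that $\kappa=2$. At a point of positive Gauss curvature, choose affine coordinates in which
$$
F(x)=\|x\|^2/2+F_3(x)+O(\|x\|^4),\qquad x\in\mathbb R^{k-1},
$$
where $F_3$ is a cubic form. We claim that $F_3$ is divisible by $\|x\|^2$.

If not, $F_3$ does not agree with a linear function on the unit sphere. There are then unit vectors $v_i$ and numbers $w_i$ with $\sum_iw_iv_i=0$ and $\sum_iw_iF_3(v_i)\ne0$. Since $F_3$ is odd, changes of sign let us assume that all $w_i>0$ and $\sum_iw_iF_3(v_i)<0$. Add all coordinate vectors and their negatives with equal weights, which changes neither sum, and normalize to $\sum_iw_i=1$.

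For small $r$, let $x_i$ be the point on the ray through $v_i$ where $F(x_i)=r^2/2$. Then $x_i/r\to v_i$ and $\nabla F(x_i)/r\to v_i$ as $r\to0$. The $v_i$ span $\mathbb R^{k-1}$ affinely, so there are positive weights $w_i(r)\to w_i$, summing to one, with $\sum_iw_i(r)\nabla F(x_i)=0$.

The function $f=\sum_iw_i(r)g_{x_i}$ then has the form $f(X,h)=h+h_0$. Since $x^\top\nabla F(x)-F(x)=F(x)+F_3(x)+O(\|x\|^4)$, for small $r$ we have
$$
h_0=\frac{r^2}2+r^3\sum_iw_iF_3(v_i)+o(r^3)<\frac{r^2}2 .
$$
Thus $f(u_{x_i})=r^2/2+h_0>2h_0=2f(u_0)$ for every $i$. This contradicts $\kappa=2$ and proves the claim.

The claim says that the affine cubic form of $\partial\Xi$ vanishes wherever the Gauss curvature is positive. By the Pick–Berwald theorem, a connected nondegenerate hypersurface of dimension at least two with vanishing cubic form lies in a nondegenerate quadric [18, Ch. II].

The positively curved part of $\partial\Xi$ is open and nonempty. Let $\Omega$ be one of its components, so that $\Omega$ lies in such a quadric. The quadric has positive curvature at every limit point of $\Omega$, and by continuity so does $\partial\Xi$. Hence $\Omega$ is also closed, and $\Omega=\partial\Xi$. The quadric is thus compact, and $\Xi$ is an ellipsoid. ■
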